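\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\kb}[2]{|#1\rangle\!\langle#2|}

\begin{document}

\title{An exact asymptotic Birkhoff theorem\\ over the free unitary quantum group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birkhoff's theorem says that a classical process that leaves total ignorance unchanged is a random relabeling. The quantum version is false: a unital channel need not be a random unitary, not even approximately and in the limit of many copies. Here we show that the many-copy statement becomes true, with zero error, when the unitary group is replaced by the free unitary quantum group. That is, every sufficiently high tensor power of a finite-dimensional unital channel is produced by a unitary interaction with a probe, and this interaction preserves the uniform state of the system whatever the state of the probe. The probe may be infinite-dimensional, but the system is not enlarged and no heat bath is attached to it. More generally, we determine exactly which conditionally mixing channels, the operations that define quantum conditional entropy, have tensor powers of this form. A single copy of such a channel need not have this form, but it always does once eight idle classical bits are adjoined. We deduce that the dual of every quantum conditional entropy is a conditional entropy, and we show that each such dual pair obeys an uncertainty relation.
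\end{abstract}

\tableofcontents

\section{Introduction}

There are two ways to say what it means to mix a classical system. One can ask that the uniform distribution be preserved, or one can ask that the outcomes be permuted at random. The first is a principle and the second is a mechanism, and Birkhoff's theorem~\cite{Birkhoff} states that they describe the same operations.

For quantum systems the principle selects the unital channels, and the obvious mechanism gives the mixtures of unitary channels. These classes differ in every dimension larger than two~\cite{Tregub,LS}. Smolin, Verstraete, and Winter conjectured that the difference disappears for many copies, so that the tensor powers of a unital channel approach mixtures of unitaries~\cite{SVW}. Haagerup and Musat disproved this asymptotic quantum Birkhoff conjecture~\cite{HM}. Their obstruction persists if one allows arbitrary unitary interactions with a bath at infinite temperature.

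The same gap appears in the theory of conditional entropy. Gour, Wilde, Brandsen, and Geng~\cite{GWBG} defined a conditional entropy as an additive function that does not decrease under \emph{conditionally mixing} channels, and they proved that every such function is negative on maximally entangled states. Conditionally mixing channels are defined by principles alone. For classical systems, \cite{GWBG} also identifies the mechanism: the holder of the side information selects a doubly stochastic map, and hence a random permutation. This description underlies the recent classification of classical conditional entropies~\cite{RHT}. For quantum systems, it is known that the holder of the side information sends a quantum message that controls a noisy channel~\cite{GKNSY,JGW}. This leaves open what takes the place of the permutation, the reversible ingredient of the mechanism.

Side information itself suggests a candidate. Let Bob send Alice a quantum probe, which interacts unitarily with her system and is then discarded. If Bob knows nothing about a uniformly distributed system, then no choice of probe should let him make it less uniform. The interactions with this property are the \emph{biunitary} ones, meaning that their partial transpose is also unitary~\cite{DNP,BN}. These are the representations of Wang's free unitary quantum group~\cite{Wang}, and those with commuting entries are ordinary random unitaries. One can therefore ask whether Birkhoff's theorem holds over this quantum group. The closest precedent is discouraging, since the analogous statement for quantum magic squares and the quantum permutation group is false~\cite{DDN}; see also~\cite{BHTT}.

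\subsection{Summary of results}

We prove that every sufficiently high tensor power of every finite-dimensional unital channel is \emph{exactly} a mixture over the free unitary quantum group (Corollary~\ref{cor:unital}). This includes all the counterexamples of Haagerup and Musat. The number of copies is bounded in terms of two spectral parameters of the channel, with no further dependence on dimension, and one copy suffices when these parameters satisfy an explicit inequality.

This is a special case of Theorem~\ref{thm:main}, which settles the question for all conditionally mixing channels. Either all high tensor powers have a biunitary realization or none does, and one eigenvalue and one semidefinite program decide between the two cases. Both cases occur when Alice holds a qubit. The obstruction disappears if Alice holds an idle classical register with $150$ values, however large her system and the side information are (Theorem~\ref{thm:spectator}).

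It follows that the monotonicity postulate of~\cite{GWBG} can be stated in terms of reversible interactions. Running these backwards shows that the dual of every conditional entropy is a conditional entropy. We also prove an uncertainty relation for every dual pair, and we observe that negativity is no longer inevitable if only interactions with commuting entries are allowed.

Two restrictions should be kept in mind. The probes that we construct are in general infinite-dimensional, and we do not decide whether a single copy of an arbitrary unital channel has a biunitary realization.

\subsection{Notation}

All systems are finite-dimensional, except that a probe may be any separable Hilbert space. Alice's system $A$ has dimension $n\geq2$ and uniform state $\bu_A=I_A/n$. We write $\|\cdot\|$ for the operator norm and often omit identity factors. For an operator $L:A\otimes R\to A'\otimes E$, we define its entries $L_{ab}:R\to E$ and its partial transpose by
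\begin{equation}
L=\sum_{a,b}\kb{a}{b}\otimes L_{ab},\qquad L^\Gamma\coloneqq\sum_{a,b}\kb{b}{a}\otimes L_{ab}.
\end{equation}
This operation commutes with adjoints and tensor products. Following~\cite{BHTT}, we call $L$ a \emph{bi-isometry} if $L$ and $L^\Gamma$ are isometries. We call it \emph{biunitary} if both are unitary. The completely dephasing channel in dimension $m$ is denoted by $\Delta_m$.

\section{Conditional mixing and reversible feedback}

\subsection{Conditionally mixing channels}

A channel $\mN_{AB\to AB'}$ is conditionally mixing~\cite{GWBG} if it has two properties. First, it takes every state of the form $\bu_A\otimes\rho_B$ to a state of the form $\bu_A\otimes\sigma_{B'}$. Second, its output on $B'$ depends only on the marginal of its input on $B$. When $B$ and $B'$ are trivial, these are the unital channels.

We use the following version of the decomposition found in~\cite{GKNSY,JGW} (see Appendix~\ref{app:canonical} for a proof).

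\begin{lemma}\label{lem:canonical}
A channel $\mN_{AB\to AB'}$ is conditionally mixing if and only if
\begin{equation}\label{eq:canonical}
\mN(x)=\tr_E\!\left[VFxF^\dag V^\dag\right]
\end{equation}
for an isometry $F:B\to R_0\otimes B'$ and a bi-isometry $V:A\otimes R_0\to A\otimes E$. One can choose $F$ to be a minimal Stinespring isometry of the induced channel from $B$ to $B'$, and $V$ to be a minimal Stinespring isometry of $\mE\coloneqq\tr_E[V(\cdot)V^\dag]$. This choice is unique up to unitaries on $R_0$ and $E$.
\end{lemma}

We call this choice the canonical form of $\mN$. The canonical form of $\mN^{\otimes k}$ is $(F^{\otimes k},V^{\otimes k})$.

\subsection{Biunitary channels}

A unitary $U$ on $A\otimes R$ is biunitary if and only if
\begin{equation}\label{eq:kelvin}
\tr_R\!\left[U(\bu_A\otimes\tau_R)U^\dag\right]=\bu_A\quad\text{for every state }\tau_R.
\end{equation}
This is \cite[Theorem~3.1]{DNP} for finite-dimensional $R$, and Appendix~\ref{app:canonical} covers the general case.

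\begin{definition}[Biunitary channel]\label{def:biunitary}
A channel $\mN_{AB\to AB'}$ is biunitary if there exist a separable Hilbert space $R$, an isometry $F:B\to R\otimes B'$, and a biunitary $U$ on $A\otimes R$ such that
\begin{equation}\label{eq:biunitary}
\mN(x)=\tr_R\!\left[UFxF^\dag U^\dag\right].
\end{equation}
\end{definition}

By~\eqref{eq:kelvin}, biunitary channels are conditionally mixing. Controlled unitaries $U=\sum_jU_j\otimes\Pi_j$, where the $\Pi_j$ are orthogonal projections summing to the identity, give the \emph{classical feedback} channels
\begin{equation}\label{eq:classical}
\sum_j U_j(\cdot)U_j^\dag\otimes\mathcal{F}_j,
\end{equation}
with $\{\mathcal F_j\}_j$ an instrument on Bob's side.

The free unitary quantum group $U_n^+$ is described by the universal $C^*$-algebra generated by the entries of an $n\times n$ biunitary~\cite{Wang}. A probability distribution on $U_n^+$ is a state on this algebra. By the Gelfand--Naimark--Segal construction, a biunitary channel with trivial $B$ and $B'$ is therefore the same thing as a mixture of unitary conjugations over $U_n^+$.

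\subsection{Three invariants}\label{sec:invariants}

By a \emph{pair} over a finite-dimensional space $E$ we mean two projections $\bP=(P_1,P_2)$ on $A\otimes E$ with a common marginal
\begin{equation}
h\coloneqq\tfrac1n\tr_AP_1=\tfrac1n\tr_AP_2.
\end{equation}
The pair of a bi-isometry $V$ is $(VV^\dag,V^\Gamma V^{\Gamma\dag})$, for which $h=\frac1n\sum_{a,b}V_{ab}V_{ab}^\dag$. The pair of a conditionally mixing channel is the pair of its canonical bi-isometry.

Take two copies $A_1,A_2$ of $A$, and let $P_i$ act on the factors $A_iE$ of $A_1\otimes A_2\otimes E$. Put $Q_i\coloneqq I-P_i$. Let $t_i\coloneqq\frac1n\tr_{A_i}$, with the identity on $A_i$ reinserted after the trace. We define:
\begin{enumerate}
\item $\delta(\bP)\coloneqq\|h\|$, which is at most one.
\item $s(\bP)$ is the largest singular value of $P_1P_2$ that is \emph{smaller than one}, and it is zero if there is none. Thus $s(\bP)<1$ always.
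\item $\bP$ is \emph{compatible} if there is an operator $\Xi$ on $A_1A_2E$, called a joint extension, with
\begin{equation}\label{eq:joint}
\Xi\geq0,\qquad t_2(\Xi)=Q_1,\qquad t_1(\Xi)=Q_2.
\end{equation}
\end{enumerate}
Eigenvalues and singular values multiply under tensor products, and so
\begin{equation}\label{eq:tensor}
\delta(\bP\otimes\bP')=\delta(\bP)\,\delta(\bP'),\qquad s(\bP\otimes\bP')\leq\max\{s(\bP),s(\bP')\}.
\end{equation}

For the pair of a channel, $\delta=1$ means that the range of $V$ contains $A\otimes|v\rangle$ for some unit vector $|v\rangle$. Equivalently, $\mE$ maps some $n$-dimensional subspace unitarily onto $A$. Hence $\delta<1$ whenever Alice's output is classical, and whenever it suffers any amount of depolarizing noise.

\section{Main result: Birkhoff's theorem for many copies}

The following theorem is proved in Appendices~\ref{app:completion} and~\ref{app:main}.

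\begin{theorem}\label{thm:main}
Let $\mN$ be a conditionally mixing channel with pair $\bP$, and set $\delta=\delta(\bP)$ and $s=s(\bP)$.
\begin{enumerate}
\item The channel $\mN^{\otimes k}$ is biunitary for every $k\geq1$ such that
\begin{equation}\label{eq:criterion}
\delta^k\leq\frac{1-s^2}{150}.
\end{equation}
If $\delta<1$, this covers all sufficiently large $k$.
\item If $\delta=1$ and $\bP$ is compatible, then $\mN^{\otimes k}$ is biunitary for all sufficiently large $k$.
\item If $\delta=1$ and $\bP$ is not compatible, then $\mN^{\otimes k}$ is not biunitary for any $k\geq1$.
\end{enumerate}
\end{theorem}

Without side information, the third case does not occur.

\begin{corollary}\label{cor:unital}
Let $\mT$ be a unital channel in dimension $n$. Then $\mT^{\otimes k}$ is a mixture over $U^+_{n^k}$ for all sufficiently large $k$. If $\mT$ is not unitary, it suffices that
\begin{equation}
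k\geq\frac{\log\big(150/(1-s^2)\big)}{\log(1/\delta)}.
\end{equation}
Here $\delta$ is the largest eigenvalue of the Choi state of $\mT$, and $s$ is the largest singular value below one of $\mT$ as an operator on Hilbert--Schmidt space.
\end{corollary}

\begin{proof}
Write $V=\sum_jK_j\otimes|j\rangle$ in terms of Kraus operators. The operator $h$ is the state of the purifying system of the Choi state, so the two have the same non-zero eigenvalues. In particular, $\delta=1$ only when $\mT$ is unitary, in which case there is nothing to prove. The non-zero singular values of $P_1P_2$ are those of $\sum_jK_j^\dag\otimes K_j^T$, which is the matrix of the adjoint of $\mT$. Now apply the first part of Theorem~\ref{thm:main}.
\end{proof}

The distribution on the quantum group cannot in general be tracial. Otherwise $\mT^{\otimes k}$ would be factorizable, and this is what~\cite{HM} rules out. The probe is thus not a heat bath. What keeps it from cooling the system is the property~\eqref{eq:kelvin} of the interaction.

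The case $k=1$ also gives a dimension-independent approximation. Suppose that $\mT$ is unital and $\eta\coloneqq150\,\delta\leq1$. The channel $(1-\eta)\mT+\eta\,\bu\tr[\cdot]$ has Choi eigenvalues at most $\delta$ and has $s\leq1-\eta$. It is therefore biunitary, and it lies within $300\,\delta$ of $\mT$ in diamond norm.

The idea behind Theorem~\ref{thm:main} is as follows. To make $V$ biunitary, one must add columns that fill the missing ranges of $V$ and $V^\Gamma$ simultaneously. This is the marginal problem~\eqref{eq:joint}. The new columns are themselves incomplete, which calls for new rows and a new marginal problem, and so on. We solve the first problem when $\delta$ is small compared with $1-s^2$. We then show that our solution leads to a problem satisfying the same condition, so that the construction never stops.

The same construction gives a statement for one copy of an arbitrary conditionally mixing channel.

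\begin{theorem}\label{thm:spectator}
Let $m\geq150$. A channel $\mN_{AB\to AB'}$ is conditionally mixing if and only if $\mN\otimes\Delta_m$ is biunitary, where $\Delta_m$ acts on an additional register held by Alice.
\end{theorem}

The register may hold any classical state, and that state is returned unchanged. It cannot be omitted, as the next proposition shows. Both results are proved in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:examples}
Let $|A|=2$ and $|B'|=1$. There is a conditionally mixing channel with $|B|=4$ that is not biunitary, although all its sufficiently high tensor powers are. There is one with $|B|=5$ of which no tensor power is biunitary.
\end{proposition}

\section{Conditional entropy from reversible feedback}\label{sec:entropy}

Recall from~\cite{GWBG} that $\rho_{AB}\succ\sigma_{A'B'}$ if a conditionally mixing channel takes $\rho$ to $\sigma$ after $A$ and $A'$ are isometrically embedded in a common system. A conditional entropy is a real function $\bH(A|B)_\rho$ that reverses this pre-order, is additive on tensor products, and is normalized to one on a uniform qubit with trivial side information. It is shown there that $\bH$ is invariant under local isometries, equals $\log_2d$ on the uniform state of dimension $d$, and equals $-\log_2d$ on a maximally entangled state of Schmidt rank $d$.

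\begin{corollary}\label{cor:postulate}
The relation $\rho_{AB}\succ\sigma_{A'B'}$ holds if and only if a biunitary channel takes $\rho$ to $\sigma$ after $A$ and $A'$ are isometrically embedded in a common system.
\end{corollary}

\begin{proof}
Adjoining the register of Theorem~\ref{thm:spectator} in a basis state is an isometric embedding, and $\Delta_m$ fixes that state.
\end{proof}

The inverse of a biunitary is biunitary. Whoever collects the discarded probe can therefore undo the interaction by another conditionally mixing channel. To state the consequence, define the dual of $\bH$ by $\bH^\dag(A|B)_\psi\coloneqq-\bH(A|C)_\psi$ for pure states $\psi_{ABC}$.

\begin{theorem}\label{thm:dual}
For all pure states $\psi_{ABC}$ and $\varphi_{A'B'C'}$,
\begin{equation}\label{eq:dual}
\psi_{AB}\succ\varphi_{A'B'}\quad\Longleftrightarrow\quad\varphi_{A'C'}\succ\psi_{AC}.
\end{equation}
If $\bH$ is a conditional entropy, then so is $\bH^\dag$. Moreover, for every state $\rho_{ABC}$ and all measurements $\{M_y\}_y$ and $\{N_z\}_z$ on $A$, with outcome registers $Y$ and $Z$,
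\begin{equation}\label{eq:uncertainty}
\bH(Y|B)+\bH^\dag(Z|C)\geq-\log_2\max_{y,z}\big\|\sqrt{M_y}\sqrt{N_z}\big\|^2.
\end{equation}
\end{theorem}

Closure under duality was known for explicit families, such as the three-parameter family of~\cite{RGT}. Relations of the form~\eqref{eq:uncertainty} were known for smooth entropies~\cite{TR} and for entropies derived from suitable relative entropies~\cite{CCYZ}. Theorem~\ref{thm:dual} assumes only the postulates. It also gives a reading of negativity: on a pure state, $\bH(A|B)=-\bH^\dag(A)$, so every conditional entropy is minus an ordinary entropy of the marginal.

Some works require monotonicity only under the channels~\eqref{eq:classical}; see, e.g.,~\cite{Review}. This choice changes the answer to the question asked in~\cite{GWBG}. Additivity forces negative values there, but it does not do so if the entries of the interaction are required to commute.

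\begin{proposition}\label{prop:squashed}
There is a non-negative function of bipartite states that is additive on tensor products, invariant under local isometries, non-decreasing under the channels~\eqref{eq:classical}, and equal to the Shannon conditional entropy on classical states.
\end{proposition}

Theorem~\ref{thm:dual} and Proposition~\ref{prop:squashed} are proved in Appendix~\ref{app:entropy}.

\section{Conclusion}

For sufficiently many copies of a finite-dimensional channel, preserving the uniform state is the same as being a mixture over the free unitary quantum group. With quantum side information, the corresponding statement fails only when a noiseless branch coexists with an unsolvable marginal problem, and a classical register of fixed size removes this exception. The monotonicity postulate for conditional entropy thus has a mechanism in the quantum case, as it does in the classical one.

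Two questions remain. Is a single copy of every unital channel biunitary? Proposition~\ref{prop:examples} shows that a proof would have to use the absence of side information. And can the probe in Corollary~\ref{cor:unital} always be chosen finite-dimensional, either exactly or with vanishing error?

\appendix

\section{Proof of the canonical form}\label{app:canonical}

For a bounded operator $L:A\otimes R\to A\otimes E$ and a trace-class operator $\tau$ on $R$,
\begin{equation}\label{eq:entries}
\langle a|\tr_E\!\left[L(I\otimes\tau)L^\dag\right]|a'\rangle=\sum_b\tr\!\left[\tau L_{a'b}^\dag L_{ab}\right]=\tr\!\left[\tau\,(L^{\Gamma\dag}L^\Gamma)_{a'a}\right].
\end{equation}
Hence $\tr_E[L(I\otimes\tau)L^\dag]=\tr[\tau]\,I$ for all $\tau$ if and only if $L^\Gamma$ is an isometry.

Suppose that $U$ is unitary and $U^\Gamma$ is an isometry. Since $\tr_A[U^\Gamma U^{\Gamma\dag}]=\tr_A[UU^\dag]=nI$, the projection $I-U^\Gamma U^{\Gamma\dag}$ has zero partial trace and so vanishes. This proves the characterization~\eqref{eq:kelvin}.

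\begin{proof}[Proof of Lemma~\ref{lem:canonical}]
A channel of the form~\eqref{eq:canonical} does not signal from Alice to Bob, and by~\eqref{eq:entries} it is conditionally mixing.

Conversely, by~\cite{ESW}, the no-signaling condition gives $\mN=\mE(F(\cdot)F^\dag)$ for an isometry $F:B\to R_0\otimes B'$ and a channel $\mE_{AR_0\to A}$. Restrict $R_0$ to the span of the vectors $|f_{b'b}\rangle\coloneqq\langle b'|F|b\rangle$. This makes $F$ a minimal Stinespring isometry. For every operator $x$ on $A$,
\begin{equation}\label{eq:determined}
\langle b'|\,\mN(x\otimes\kb{b}{c})\,|c'\rangle=\mE\big(x\otimes\kb{f_{b'b}}{f_{c'c}}\big),
\end{equation}
so $\mE$ is determined by $\mN$ and $F$. The first defining property of $\mN$ gives $\mN(I\otimes y)=I\otimes\tr_{R_0}[FyF^\dag]$ for all $y$. Setting $x=I$ in~\eqref{eq:determined}, we find that $\mE(I\otimes\tau)=\tr[\tau]\,I$ for all $\tau$. By~\eqref{eq:entries}, every Stinespring isometry of $\mE$ is a bi-isometry. Uniqueness follows from that of minimal Stinespring isometries.
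\end{proof}

\section{Completing a pair of projections}\label{app:completion}

We use the notation of Section~\ref{sec:invariants}. Call a pair $\bP$ over $E$ \emph{completable} if there are separable Hilbert spaces $G$ (possibly zero) and $E'\supseteq E$, and a bi-isometry $Z:A\otimes G\to A\otimes E'$, such that
\begin{equation}\label{eq:completion}
ZZ^\dag=I-P_1,\qquad Z^\Gamma Z^{\Gamma\dag}=I-P_2.
\end{equation}
Here $P_1$ and $P_2$ are extended by zero. A finite direct sum of completable pairs, taken over the second tensor factor, is completable.

Fix $\varepsilon\coloneqq1/150$. Call $\bP$ \emph{thin} if there is a projection $\Pi$ on $A_1A_2E$ with $\Pi\leq Q_1$, $\Pi\leq Q_2$, and
\begin{equation}\label{eq:thin}
\|h\|\leq\varepsilon,\qquad\|t_2(Q_1-\Pi)\|\leq\varepsilon,\qquad\|t_1(Q_2-\Pi)\|\leq\varepsilon.
\end{equation}
The aim of this appendix is the following statement.

\begin{proposition}\label{prop:thin}
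Every thin pair is completable.
\end{proposition}

\subsection{The marginal problem for a thin pair}

\begin{lemma}\label{lem:gap}
If $\delta(\bP)\leq\varepsilon\,(1-s(\bP)^2)$, then $\bP$ is thin.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $\ker P_1\cap\ker P_2$, and put $s=s(\bP)$. The support projection of $Q_1P_2Q_1$ is $Q_1-\Pi$. Its non-zero eigenvalues are those of $P_2Q_1P_2=P_2-P_2P_1P_2$, and these are at least $1-s^2$. Therefore $Q_1-\Pi\leq Q_1P_2Q_1/(1-s^2)$. Since $Q_1$ does not act on $A_2$, we have $t_2(Q_1P_2Q_1)=Q_1hQ_1$. This gives the second inequality in~\eqref{eq:thin}. The third follows by symmetry, and the first is immediate.
\end{proof}

\begin{lemma}\label{lem:marginal}
If $\bP$ is thin with projection $\Pi$, then it has a joint extension $\Xi$ with $\|\Xi-\Pi\|\leq6\varepsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the real vector space of all $y=(y_1,y_2)$, where $y_i=Q_iy_iQ_i$ is a Hermitian operator on $A_iE$ and $t_1(y_1)=t_2(y_2)$. Give it the norm $\|y\|=\max_i\|y_i\|$. For Hermitian $x=\Pi x\Pi$, the marginals $\mu(x)\coloneqq(t_2(x),t_1(x))$ belong to $\mathcal Y$.

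We construct an approximate right inverse of $\mu$. For $y\in\mathcal Y$, put
\begin{equation}
z\coloneqq y_1+y_2-t_1(y_1),\qquad\nu(y)\coloneqq\Pi z\Pi.
\end{equation}
Then $\|z\|\leq3\|y\|$, $t_2(z)=y_1$, and $t_1(z)=y_2$. In particular, $t_2(Q_1zQ_1)=y_1$. In terms of the projection $D\coloneqq Q_1-\Pi$, it follows that
\begin{equation}
y_1-t_2(\Pi z\Pi)=t_2(DzQ_1)+t_2(\Pi zD).
\end{equation}
For every operator $w$, the Schwarz inequality for the unital completely positive map $t_2$ gives
\begin{equation}
t_2(Dw)\,t_2(Dw)^\dag\leq t_2(Dww^\dag D)\leq\|w\|^2\,t_2(D).
\end{equation}
Each of the two error terms thus has norm at most $\sqrt\varepsilon\,\|z\|$. The same estimate holds for the other marginal, and so
\begin{equation}
\|y-\mu\nu(y)\|\leq6\sqrt\varepsilon\,\|y\|\leq\tfrac12\|y\|.
\end{equation}
Hence $\mu\nu$ is invertible on $\mathcal Y$, and its inverse has norm at most $2$.

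The element $r\coloneqq(Q_1,Q_2)-\mu(\Pi)$ belongs to $\mathcal Y$, because $t_1(Q_1)=I-h=t_2(Q_2)$. By~\eqref{eq:thin}, $\|r\|\leq\varepsilon$. Set
\begin{equation}
\Xi\coloneqq\Pi+\nu\big((\mu\nu)^{-1}(r)\big).
\end{equation}
Then $\mu(\Xi)=(Q_1,Q_2)$. The correction to $\Pi$ is Hermitian, is supported in the range of $\Pi$, and has norm at most $6\varepsilon<1$. Hence $\Xi\geq0$.
\end{proof}

\subsection{The successor of a pair}

Let $\Xi$ be a joint extension for a pair $\bP$ over $E$. Put $G\coloneqq\mathbb C^n\otimes\mathbb C^n\otimes E$, and define operators $W_{ab}:G\to E$ by
\begin{equation}
\sum_{a,b}|a\rangle_{A_1}|b\rangle_{A_2}\otimes W_{ab}\coloneqq(\Xi/n)^{1/2}.
\end{equation}
They are the entries of an operator $W:A\otimes G\to A\otimes E$, and
\begin{equation}\label{eq:gram}
\Xi=n\sum_{a,b,c,d}\kb{a}{c}\otimes\kb{b}{d}\otimes W_{ab}W_{cd}^\dag.
\end{equation}
For any operator $W$, applying $t_2$ and $t_1$ to the right-hand side of~\eqref{eq:gram} gives $WW^\dag$ and $W^\Gamma W^{\Gamma\dag}$, respectively. In the present case, therefore,
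\begin{equation}\label{eq:fill}
WW^\dag=Q_1,\qquad W^\Gamma W^{\Gamma\dag}=Q_2.
\end{equation}
So $W$ and $W^\Gamma$ are partial isometries. Their initial projections both have partial trace $\sum_{a,b}W_{ab}^\dag W_{ab}=\Xi/n$ over $A$. They form a pair over $G$,
\begin{equation}\label{eq:successor}
\bP'\coloneqq(W^\dag W,\,W^{\Gamma\dag}W^\Gamma),\qquad\delta(\bP')=\|\Xi\|/n^2,
\end{equation}
which we call the \emph{successor} of $\bP$ determined by $\Xi$.

To compute $s(\bP')$, let $W_1$ denote $W$ acting on $A_1G$ and let $W_2$ denote $W^\Gamma$ acting on $A_2G$. The operator $P_1'P_2'=W_1^\dag(W_1W_2^\dag)W_2$ has the same non-zero singular values as $W_1W_2^\dag$, with multiplicity. By~\eqref{eq:gram},
\begin{equation}\label{eq:realign}
W_1W_2^\dag=\Lambda(\Xi),\qquad\text{where}\quad\Lambda\big(\kb{a}{c}\otimes\kb{b}{d}\otimes w\big)\coloneqq\tfrac1n\kb{a}{b}\otimes\kb{c}{d}\otimes w
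\end{equation}
is extended linearly. Note that $\Lambda(I)=\Phi\otimes I_E$, where $\Phi$ is the maximally entangled state of $A_1A_2$.

\begin{lemma}\label{lem:realign}
For every operator $x$ on $A_1A_2E$,
\begin{equation}
\|\Lambda(x)\|^2\leq\min\big\{\|t_1(x^\dag x)\|,\ \|t_2(xx^\dag)\|\big\}\leq\|x\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Take unit vectors $|\xi\rangle=\sum_{a,c}|a\rangle|c\rangle|\xi_{ac}\rangle$ and $|\zeta\rangle=\sum_{b,d}|b\rangle|d\rangle|\zeta_{bd}\rangle$. Define unit vectors in $A_1A_2E\otimes\mathbb C^n\otimes\mathbb C^n$ by
\begin{equation}
|\xi'\rangle\coloneqq\frac1{\sqrt n}\sum_{a,b,c}|a\rangle|b\rangle|\xi_{ac}\rangle|c\rangle|b\rangle,\qquad
|\zeta'\rangle\coloneqq\frac1{\sqrt n}\sum_{b,c,d}|c\rangle|d\rangle|\zeta_{bd}\rangle|c\rangle|b\rangle.
\end{equation}
Then $\langle\xi|\Lambda(x)|\zeta\rangle=\langle\xi'|x|\zeta'\rangle$. In $|\zeta'\rangle$, the system $A_1$ is maximally entangled with the fourth factor, so $\langle\zeta'|x^\dag x|\zeta'\rangle\leq\|t_1(x^\dag x)\|$. In $|\xi'\rangle$, the system $A_2$ is maximally entangled with the fifth factor, so $\langle\xi'|xx^\dag|\xi'\rangle\leq\|t_2(xx^\dag)\|$. The Cauchy--Schwarz inequality finishes the proof.
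\end{proof}

The next lemma is the step that allows the construction to be repeated.

\begin{lemma}\label{lem:step}
If $n\geq13$, then every thin pair has a thin successor.
\end{lemma}

\begin{proof}
Let $\bP'$ be the successor determined by the joint extension of Lemma~\ref{lem:marginal}. Write
\begin{equation}
\Xi-I=(\Xi-\Pi)-P_1-(Q_1-\Pi).
\end{equation}
Apply Lemma~\ref{lem:realign} to each term, using $t_1(P_1)=h$ for the second and $t_2(Q_1-\Pi)$ for the third. This gives
\begin{equation}
\|\Lambda(\Xi)-\Phi\otimes I_E\|\leq6\varepsilon+2\sqrt\varepsilon<0.21.
\end{equation}
Since $\Phi\otimes I_E$ has rank $|E|$, at most $|E|$ singular values of $P_1'P_2'$ exceed $0.21$.

We claim that $|E|$ of them are exactly one. For $|v\rangle\in E$,
\begin{equation}
W_1^\dag\sum_a|a\rangle|a\rangle|v\rangle=\sum_{a,b}|b\rangle|a\rangle\otimes W_{ab}^\dag|v\rangle=W_2^\dag\sum_b|b\rangle|b\rangle|v\rangle.
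\end{equation}
This vector lies in the ranges of both $P_1'$ and $P_2'$. Its squared norm is $n\langle v|(I-h)|v\rangle$, which is positive for $|v\rangle\neq0$. The two ranges thus intersect in dimension at least $|E|$, which proves the claim.

It follows that $s(\bP')\leq0.21$. Together with~\eqref{eq:successor} and $\|\Xi\|\leq1+6\varepsilon=1.04$, this yields
\begin{equation}
\frac{\delta(\bP')}{1-s(\bP')^2}\leq\frac{1.04}{169\,(1-0.21^2)}<\frac1{150}.
\end{equation}
By Lemma~\ref{lem:gap}, $\bP'$ is thin.
\end{proof}

\subsection{Assembling the completion}

The partial isometries are now placed along a chain, in the spirit of Sch\"affer's dilation of a contraction~\cite{Schaffer}.

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
If $P_1=0$, then $P_2=0$, and the identity is a completion. Otherwise, a unit vector in the range of $P_1$ has a squared Schmidt coefficient of at least $1/n$. Hence $1/n^2\leq\|h\|\leq1/150$, and $n\geq13$.

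Starting from $\bP^{(0)}=\bP$ and $E_0=E$, Lemma~\ref{lem:step} gives thin pairs $\bP^{(j)}$ over finite-dimensional spaces $E_j$, each a successor of the previous one. Let $W^{(j)}:A\otimes E_{j+1}\to A\otimes E_j$ be the associated operators. Thus $W^{(j)}$ has initial projection $P_1^{(j+1)}$ and final projection $Q_1^{(j)}$. Define
\begin{equation}
Z\coloneqq\sum_{j\text{ even}}W^{(j)}+\sum_{j\text{ odd}}W^{(j)\dag}\ :\ A\otimes\bigoplus_{j\text{ odd}}E_j\ \longrightarrow\ A\otimes\bigoplus_{j\text{ even}}E_j.
\end{equation}
The initial projections of the summands are $P_1^{(j)}$ and $Q_1^{(j)}$ for odd $j$, each occurring once. Their final projections are $Q_1^{(0)}$, together with $P_1^{(j)}$ and $Q_1^{(j)}$ for even $j\geq2$, again each occurring once. The sum therefore converges strongly to an isometry with $ZZ^\dag=I-P_1$. The same reasoning applies to $Z^\Gamma$, with the subscript $2$ in place of $1$.
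\end{proof}

We also need the one-step version of this construction.

\begin{lemma}\label{lem:back}
A pair with a completable successor is completable.
\end{lemma}

\begin{proof}
Let $W$ be as in~\eqref{eq:fill}, and let $Z:A\otimes G''\to A\otimes G'$, with $G'\supseteq G$, complete the successor. Extend $W$ by zero to $A\otimes G'$. Then $W^\dag W+ZZ^\dag=I$. Hence $W+Z^\dag:A\otimes G'\to A\otimes(E\oplus G'')$ is an isometry with final projection $Q_1\oplus I$. Likewise, its partial transpose is an isometry with final projection $Q_2\oplus I$.
\end{proof}

\section{Proofs of the main results}\label{app:main}

\begin{lemma}\label{lem:bridge}
Let $\mN$ have the form~\eqref{eq:canonical}, and let $\bP$ be the pair of $V$.
\begin{enumerate}
\item If $\bP$ is completable, then $\mN$ is biunitary.
\item If the form is canonical and $\mN$ is biunitary, then $\bP$ is compatible.
\end{enumerate}
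\end{lemma}

\begin{proof}
If $Z$ satisfies~\eqref{eq:completion}, then $U\coloneqq V+Z:A\otimes(R_0\oplus G)\to A\otimes E'$ is biunitary and restricts to $V$. The spaces $R_0\oplus G$ and $E'$ have equal dimension. Identifying them gives~\eqref{eq:biunitary}.

For the second assertion, let $\mN=\tr_R[UF'(\cdot)F'^\dag U^\dag]$ with $U$ biunitary. The isometries $F$ and $F'$ dilate the same channel from $B$ to $B'$, so $F'=JF$ for an isometry $J:R_0\to R$. By~\eqref{eq:determined}, $UJ$ is a Stinespring isometry of $\mE$. Hence $UJ=J'V$ for an isometry $J':E\to R$, and then also $U^\Gamma J=J'V^\Gamma$. The operator $W\coloneqq J'^\dag U(I-JJ^\dag)$ satisfies~\eqref{eq:fill}. For this $W$, the positive operator on the right-hand side of~\eqref{eq:gram} is a joint extension.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part 1.} The pair of $\mN^{\otimes k}$ is $\bP^{\otimes k}$. By~\eqref{eq:tensor}, \eqref{eq:criterion}, and Lemma~\ref{lem:gap}, it is thin. Proposition~\ref{prop:thin} and Lemma~\ref{lem:bridge} give the claim.

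\medskip
For the remaining parts, suppose that $\delta=1$. Write $E=E_*\oplus E_\circ$, where $E_*\neq0$ is the eigenspace of $h$ with eigenvalue one. Since $\tr_AQ_i=n(I-h)$, both $Q_1$ and $Q_2$ vanish on $A\otimes E_*$. Thus
\begin{equation}
\bP=\mathbf 1\oplus\bP^\circ,\qquad\delta(\bP^\circ)<1,
\end{equation}
where $\mathbf 1=(I,I)$ is a pair over $E_*$ and $\bP^\circ$ is a pair over $E_\circ$.

\medskip
\emph{Part 2.} If $E_\circ=0$, then $V$ is already biunitary, so assume that $E_\circ\neq0$. Up to the order of the tensor factors in each summand, $\bP^{\otimes k}$ is a direct sum of pairs
\begin{equation}
\bP_{k,j}\coloneqq\mathbf 1^{\otimes(k-j)}\otimes(\bP^\circ)^{\otimes j},\qquad0\leq j\leq k.
\end{equation}
It suffices to complete each of them. The pair $\bP_{k,0}$ is completable with $G=0$. By~\eqref{eq:tensor} and Lemma~\ref{lem:gap}, there is an integer $j_0$, independent of $k$, such that $\bP_{k,j}$ is thin for all $j\geq j_0$.

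Now fix $1\leq j<j_0$. Compressing a joint extension for $\bP$ to $E_\circ$ gives a joint extension $\Xi$ for $\bP^\circ$. Let $\Omega\geq0$ be the right-hand side of~\eqref{eq:gram} with $V$ in place of $W$, also compressed to $E_\circ$. Then $t_2(\Omega)=P_1^\circ$ and $t_1(\Omega)=P_2^\circ$, so both marginals of $\Omega+\Xi$ equal the identity. Therefore
\begin{equation}
\Xi_j\coloneqq(\Omega+\Xi)^{\otimes j}-\Omega^{\otimes j}\geq0
\end{equation}
is a joint extension for $(\bP^\circ)^{\otimes j}$, and $I\otimes\Xi_j$ is one for $\bP_{k,j}$.

Consider the successor determined by $I\otimes\Xi_j$. By~\eqref{eq:successor}, its parameter $\delta$ equals $\|\Xi_j\|/n^{2k}$. Moreover, $\Lambda(I\otimes\Xi_j)=\Lambda(I)\otimes\Lambda(\Xi_j)$, and $\Lambda(I)$ is a projection. By~\eqref{eq:realign}, the parameter $s<1$ of the successor is thus independent of $k$. For large $k$ the successor is thin by Lemma~\ref{lem:gap}, and then $\bP_{k,j}$ is completable by Proposition~\ref{prop:thin} and Lemma~\ref{lem:back}. Only finitely many values of $j$ are involved, so $\bP^{\otimes k}$ is completable for all large $k$.

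\medskip
\emph{Part 3.} Suppose that $\mN^{\otimes k}$ is biunitary. By Lemma~\ref{lem:bridge}, $\bP^{\otimes k}$ has a joint extension. Compress its last $k-1$ copies of $E$ to a unit vector $|v\rangle\in E_*$, and take the normalized trace over the last $k-1$ copies of $A_1A_2$. Since $\langle v|P_i|v\rangle=I_A$, this operation takes $I-P_i^{\otimes k}$ to $Q_i$. The result is a joint extension for $\bP$, so $\bP$ is compatible. \qed

\subsection{Proof of Theorem~\ref{thm:spectator}}

If $\mN\otimes\Delta_m$ is biunitary, then it is conditionally mixing. Preparing the register in the uniform state and discarding it afterwards shows that $\mN$ is conditionally mixing.

Conversely, let $\mN$ have the form~\eqref{eq:canonical}, and call the register $X$. Then $\mN\otimes\Delta_m$ has the same form, with the bi-isometry $\sum_xV\otimes\kb{x}{x}_X\otimes|x\rangle$, whose last factor belongs to the environment. Its pair is the direct sum over $x$ of the pairs $(P_1\pi_1,P_2\pi_2)$, where $\pi_i\coloneqq\kb{x}{x}_{X_i}$. Here Alice's system is $AX$, and $t_i$ is the normalized trace over $A_iX_i$.

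Each summand has marginal $h/m$, of norm at most $1/m$. Consider the projection
\begin{equation}
\Pi\coloneqq(I-\pi_1)(I-\pi_2)+Q_1\pi_1(I-\pi_2)+Q_2(I-\pi_1)\pi_2.
\end{equation}
It satisfies
\begin{equation}
0\leq I-P_1\pi_1-\Pi=Q_1\pi_1\pi_2+P_2(I-\pi_1)\pi_2\leq\pi_2,
\end{equation}
and $t_2(\pi_2)=I/m$. The same holds with the subscripts exchanged. For $m\geq150$, each summand is therefore thin. Proposition~\ref{prop:thin} and Lemma~\ref{lem:bridge} finish the proof. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

Let $[j]$ denote the spin-$j$ representation of $\mathrm{SU}(2)$. Take $A=[\frac12]$, $B=R_0=[\frac32]$, and $E=[\frac12]\oplus[\frac52]$. We have
\begin{equation}
A\otimes[\tfrac32]=[1]\oplus[2],\qquad A\otimes[\tfrac12]=[0]\oplus[1],\qquad A\otimes[\tfrac52]=[2]\oplus[3].
\end{equation}
The intertwiners from $A\otimes B$ to $A\otimes[\frac12]$ are the multiples of a partial isometry $V_-$ supported on $[1]$. Those to $A\otimes[\frac52]$ are the multiples of a partial isometry $V_+$ supported on $[2]$.

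The Pauli matrix $\sigma_y$ satisfies $\sigma_yu\sigma_y=\bar u$ for $u\in\mathrm{SU}(2)$. Hence $\sigma_yV_\pm^\Gamma\sigma_y$ is again an intertwiner. It has the same Hilbert--Schmidt norm as $V_\pm$, so it equals $V_\pm$ up to a phase. It follows that $V\coloneqq V_-+V_+$ is a bi-isometry. By Schur's lemma, $h$ equals $3/4$ on $[\frac12]$ and $5/12$ on $[\frac52]$. Thus $V$ is minimal and $\delta=3/4$. By Theorem~\ref{thm:main}, all high tensor powers of $\tr_E[V(\cdot)V^\dag]$ are biunitary.

The compressions of $Q_1$ and $Q_2$ to the summand $[\frac12]$ of $E$ are both pure maximally entangled states of two qubits. No three-qubit state has two such marginals, since a pure marginal forces the third qubit to be uncorrelated with the other two. So the pair is not compatible, and by Lemma~\ref{lem:bridge} the channel itself is not biunitary.

For the second example, add one dimension to each of $B$ and $E$, and use the minimal bi-isometry $V\oplus I_A$. Its pair has $\delta=1$ and is still not compatible. The third part of Theorem~\ref{thm:main} applies. \qed

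\section{Proofs of the results on conditional entropy}\label{app:entropy}

\subsection{Duality}

Suppose that $\psi_{AB}\succ\varphi_{A'B'}$. By Corollary~\ref{cor:postulate}, after embedding we may assume that $A'=A$ and that $|\chi\rangle\coloneqq UF|\psi\rangle$ purifies $\varphi_{AB'}$, with $U$ and $F$ as in Definition~\ref{def:biunitary}. Since $AB'C$ is finite-dimensional, $|\chi\rangle$ lies in $AR_1B'C$ for a finite-dimensional subspace $R_1\subseteq R$.

As $\varphi$ and $\chi$ purify the same state, a channel from $C'$ to $R_1C$ takes $\varphi$ to $\chi$. Follow it by the channel $\tr_R[U^\dag(\cdot)U]$ from $AR_1$ to $A$. The composition is conditionally mixing because $U^\dag$ is biunitary, and it takes $\varphi_{AC'}$ to $\psi_{AC}$. This proves one implication in~\eqref{eq:dual}. The other is the same statement with the systems renamed.

The function $\bH^\dag$ is well defined by isometric invariance. It is additive because purifications can be tensored, and it is monotone by~\eqref{eq:dual}. It is normalized because a uniform qubit is purified by a maximally entangled state, on which $\bH$ equals $-1$.

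\subsection{The uncertainty relation}

This part uses an elementary lemma that is independent of Appendix~\ref{app:completion}.

\begin{lemma}\label{lem:contraction}
Let $L:A\otimes R\to A'\otimes E$ be an operator between finite-dimensional spaces, with $\|L\|\leq1$ and $\|L^\Gamma\|\leq1$. If a state $\omega_{ARB}$ satisfies $\tr[L\omega L^\dag]=1$, then $\omega_{A(RB)}\succ\tr_E[L\omega L^\dag]$.
\end{lemma}

\begin{proof}
After embedding, assume that $A'=A$. Put
\begin{equation}
\mathcal G\coloneqq\tr_E[L(\cdot)L^\dag],\qquad\Theta(\tau)\coloneqq\tfrac1n\big(\tr[\tau]\,I-\mathcal G(I\otimes\tau)\big).
\end{equation}
Define $L'$ on $A\otimes R$ by $L'^{\,\Gamma}=(I-L^{\Gamma\dag}L^\Gamma)^{1/2}$. By~\eqref{eq:entries}, $\Theta(\tau)=\frac1n\tr_R[L'(I\otimes\tau)L'^\dag]$. So $\mathcal G$ and $\Theta$ are completely positive, and neither increases the trace.

Give Alice one more qubit. Map an operator $x$ on $A\otimes\mathbb C^2\otimes R$, with diagonal blocks $x_0$ and $x_1$, to
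\begin{equation}
y\otimes\kb{0}{0}+(\tr x-\tr y)\,\bu_A\otimes\kb{1}{1},\qquad\text{where}\quad y\coloneqq\mathcal G(x_0)+\Theta(\tr_Ax_1).
\end{equation}
This is a channel. It takes $I\otimes\tau_R$ to $\tr[\tau]\,I$, so together with the identity on $B$ it is conditionally mixing. It takes $\omega\otimes\kb00$ to $\mathcal G(\omega)\otimes\kb00$.
\end{proof}

To prove~\eqref{eq:uncertainty}, we may assume that $\rho_{ABC}$ is pure, since giving Bob a purifying system cannot increase $\bH(Y|B)$. As in~\cite{TR}, consider the isometries
\begin{equation}
V_M\coloneqq\sum_y|y\rangle_Y|y\rangle_{Y'}\otimes\sqrt{M_y},\qquad V_N\coloneqq\sum_z|z\rangle_Z|z\rangle_{Z'}\otimes\sqrt{N_z}.
\end{equation}
The contraction $L\coloneqq V_MV_N^\dag:Z\otimes(Z'A)\to Y\otimes(Y'A)$ takes $V_N\rho V_N^\dag$ to $V_M\rho V_M^\dag$. Its partial transpose is
\begin{equation}
L^\Gamma=\sum_{y,z}\kb{z}{y}\otimes\kb{y}{z}\otimes\sqrt{M_y}\sqrt{N_z}.
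\end{equation}
The summands have orthogonal supports and orthogonal ranges. Hence $c\coloneqq\|L^\Gamma\|^2\in(0,1]$ is the maximum appearing in~\eqref{eq:uncertainty}.

Let $d\coloneqq\lfloor c^{-k}\rfloor$. The isometry $T\coloneqq\sum_{j=1}^d\langle j|\otimes|j\rangle$ moves a $d$-dimensional system from Alice to the environment, and $\|T^\Gamma\|^2=d$. Thus Lemma~\ref{lem:contraction} applies to $L^{\otimes k}\otimes T$, acting on $k$ copies of $V_N\rho_{AB}V_N^\dag$ and a uniform state of dimension $d$. By monotonicity and additivity,
\begin{equation}
k\,\bH(Z|Z'AB)+\log_2\lfloor c^{-k}\rfloor\leq k\,\bH(Y|B).
\end{equation}
Since $V_N\rho V_N^\dag$ is pure, $\bH(Z|Z'AB)=-\bH^\dag(Z|C)$. Dividing by $k$ and letting $k\to\infty$ gives~\eqref{eq:uncertainty}. This completes the proof of Theorem~\ref{thm:dual}. \qed

\subsection{Proof of Proposition~\ref{prop:squashed}}

The squashed entanglement $E_{\rm sq}$ is non-negative, additive, convex, and non-increasing on average under local operations and classical communication. On pure states it equals the entropy of entanglement~\cite{CW}. Guided by the Koashi--Winter relation~\cite{KW}, define $f(A|B)_\psi\coloneqq E_{\rm sq}(A;C)_\psi$ for pure $\psi_{ABC}$. This function is non-negative, additive, and invariant under local isometries.

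Consider a channel of the form~\eqref{eq:classical}, and let $F_{jl}$ be Kraus operators of $\mathcal F_j$. Its output is purified by
\begin{equation}
\sum_{j,l}(U_j\otimes F_{jl})|\psi\rangle\otimes|j,l\rangle_{C_1}.
\end{equation}
The holder of $CC_1$ can measure $C_1$, discard it, and send $j$ to Alice, who undoes $U_j$. This restores $\psi_{AC}$ by local operations and classical communication. So $f$ does not decrease under the channel.

Finally, for a classical state with distribution $p(x,y)$, the marginal $\psi_{AC}$ is the mixture, with weights $p(y)$, of the pure states $\sum_x\sqrt{p(x|y)}\,|x\rangle_A|x,y\rangle_C$. The label $y$ can be read on $C$. Convexity and monotonicity on average then give $f=\sum_yp(y)H(X|Y=y)$. \qed

\end{document}
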